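# When Pseudo-Monotone Differential Operators Are Monotone: Complementarity Problems in Sobolev Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a differential operator, or more generally a demicontinuous local mapping, can be pseudo-monotone in the sense of Karamardian without being monotone. The mapping is defined on a Hilbert–Sobolev space of order $m$ over a smooth bounded domain in $\mathbb R^n$, or on its cone of nonnegative functions. The boundary is free, clamped, or (for $m=2$, $n\ge2$) simply supported. With no ellipticity or growth assumption, pseudo-monotonicity implies monotonicity for all such mappings if and only if $2m\le n$. For bounded mappings satisfying a mild coercivity condition, the implication holds except when the domain is the cone, the boundary is free, and $2m>n$. In that case it fails for a smooth uniformly elliptic operator. As an application, we show that the von Kármán operator of a plate on a rigid support is not pseudo-monotone for any load.

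**Key Words.** Nonlinear complementarity problems, pseudo-monotone mappings, quasi-monotone mappings, local mappings, Sobolev spaces, von Kármán plates.

## 1. Introduction

Let $H$ be a real Hilbert space of functions on a domain $\Omega\subset\mathbb R^n$ with $m$ square-integrable derivatives, and let $K$ be its cone of nonnegative functions. Given $T:K\to H$, the nonlinear complementarity problem (NCP) asks for $u\in K$ such that

$$\langle T(u),\varphi\rangle\ge0\quad\text{for all }\varphi\in K,\qquad \langle T(u),u\rangle=0 .$$

When $T$ comes from a differential operator, this is an obstacle problem. Cottle and Yao (Ref. 1) carried Karamardian's theory of pseudo-monotone complementarity problems (Ref. 2) over to Hilbert space. See Refs. 3–4 for later developments. Their existence theorem for an elastic plate on a rigid support assumes that $T$ is pseudo-monotone and that $\langle T(u),u\rangle$ stays positive at infinity. We use the latter condition in the form

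$$\liminf_{\|u\|\to\infty,\ u\in K}\langle T(u),u\rangle>0. \tag{1}$$

This application raises a question which does not appear to have been studied: can the differential operator of an obstacle problem be pseudo-monotone without being monotone? The usual source of examples, multiplication of a monotone mapping by a positive functional, in general produces nonlocal mappings.

The closest earlier results concern finite products. Debreu and Koopmans (Ref. 5; see also Ref. 6) proved that a quasi-convex sum of nonconstant functions of separate variables has at most one nonconvex term. Crouzeix and Hassouni (Refs. 7–8) characterized generalized monotonicity of products of operators through indices of the factors. A Sobolev space, however, is not the product of its restrictions to subdomains, and a failure of monotonicity need not be visible in small regions. For instance, $-\Delta-\lambda$ is monotone on functions supported in a small ball, even when $\lambda$ exceeds the first Dirichlet eigenvalue of $\Omega$. It is also known that $T$ is monotone if $T-f$ is quasi-monotone for every $f\in H$ (Ref. 9), whereas here only one $f$ is available. For the different notion of pseudo-monotonicity due to Brezis, operators in divergence form are studied in Ref. 10.

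Our aim is to answer the question for demicontinuous local mappings under the classical boundary conditions. In Section 2, we give conditions under which a given pair of functions satisfies the monotonicity inequality. In Section 3, we show that quasi-monotone local mappings are always monotone when $2m\le n$. For $2m>n$, we show that bounded quasi-monotone local mappings satisfying (1) are still monotone, unless an obstacle and a free boundary are both present, and we construct an elliptic counterexample in that case. In Section 4, we return to the plate problem of Ref. 1.

## 2. Monotonicity Results for Pairs of Functions

Let $X$ be a convex cone in a real Hilbert space $H$. A mapping $T:X\to H$ is called pseudo-monotone if, for all $u,v\in X$,

$$\langle T(u),v-u\rangle\ge0\quad\text{implies}\quad\langle T(v),v-u\rangle\ge0 .$$

It is called quasi-monotone if this is required only when the first inequality is strict (Ref. 11). We call $(u,v)\in X\times X$ a *violating pair* if

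$$\langle T(v)-T(u),v-u\rangle<0 ,$$

so that $T$ is monotone when no such pair exists. Monotone mappings are pseudo-monotone, and pseudo-monotone mappings are quasi-monotone.

The mapping $T$ is demicontinuous if it takes norm convergent sequences to weakly convergent ones, with the corresponding limit. It is completely continuous if it takes weakly convergent sequences to norm convergent ones in the same sense, and bounded if it takes bounded sets to bounded sets. For a demicontinuous mapping, the violating pairs form an open subset of $X\times X$.

Our first lemma holds in every Hilbert space. It says that a pair cannot be violating if some ray carries a positive force and is almost decoupled from the pair.

**Lemma 2.1.** Let $T:X\to H$ be demicontinuous and quasi-monotone. Let $u,v\in X$ and $h=v-u$. Suppose that $\varphi_j\in X$ and $r\ge0$ satisfy the following conditions.

(a) $\liminf_j\langle T(v+r\varphi_j),\varphi_j\rangle>0$.

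(b) $\langle T(y+s_j\varphi_j),h\rangle\to\langle T(y),h\rangle$ for $y=u,v$ and all bounded sequences $s_j\ge0$.

Suppose also that one of the following holds for all bounded sequences $s_j,t_j\ge0$.

(c) $\liminf_j\,(t_j-s_j)\langle T(v+t_j\varphi_j)-T(u+s_j\varphi_j),\varphi_j\rangle\ge0$.

(c′) $\langle T(v+s_j\varphi_j)-T(u+s_j\varphi_j),\varphi_j\rangle\to0$.

Then $(u,v)$ is not a violating pair.

**Proof.** Suppose that $p=\langle T(v),h\rangle$ is smaller than $q=\langle T(u),h\rangle$. Condition (a) also holds with $u$ in place of $v$, with $r+1$ in place of $r$ in case (c). The hypotheses are therefore symmetric in $u$ and $v$. Interchanging them replaces $(p,q)$ by $(-q,-p)$, so we may assume $q>0$.

Choose $\tau,\varepsilon>0$ with $p+\varepsilon<\tau<q-2\varepsilon$, and choose $c>0$ smaller than the lower limit in (a). Put

$$\theta=\frac{q-2\varepsilon}{\tau}>1,\qquad R=r+\frac{2\tau}{c}\sum_{k\ge0}\theta^{-k}.$$

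Since the sequences $s_j,t_j$ are arbitrary, the limit relations hold uniformly for parameters in $[0,R]$. Fix $\varphi=\varphi_j$ with $j$ large, and write

$$a(s)=\langle T(u+s\varphi),\varphi\rangle,\qquad b(t)=\langle T(v+t\varphi),\varphi\rangle .$$

Then $b(r)\ge c$ and, for all $s,t\in[0,R]$,

$$\langle T(u+s\varphi),h\rangle\ge q-\varepsilon,\qquad \langle T(v+t\varphi),h\rangle\le p+\varepsilon .$$

Moreover, $(t-s)(b(t)-a(s))\ge-\varepsilon$ in case (c), and $|b(s)-a(s)|\le\varepsilon c/\tau$ in case (c′).

Starting from $r_0=r$, we construct numbers $r_k$ with

$$b(r_k)\ge c\theta^k,\qquad r\le r_k\le r+\frac{2\tau}{c}\sum_{i<k}\theta^{-i}.$$

Given $r_k$, let $\sigma=\tau/b(r_k)\le(\tau/c)\theta^{-k}$, and put

$$y=u+(r_k+\sigma)\varphi,\qquad z=v+r_k\varphi .$$

Then $z-y=h-\sigma\varphi$, and $\langle T(z),z-y\rangle\le p+\varepsilon-\tau<0$. Quasi-monotonicity gives $\langle T(y),z-y\rangle\le0$, and hence

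$$\sigma a(r_k+\sigma)\ge q-\varepsilon .$$

Let $r_{k+1}=r_k+2\sigma$ in case (c), and $r_{k+1}=r_k+\sigma$ in case (c′). In both cases $\sigma b(r_{k+1})\ge q-2\varepsilon$, that is, $b(r_{k+1})\ge\theta b(r_k)$. This completes the construction. The continuous function $b$ is thus unbounded on $[0,R]$, a contradiction. $\square$

From now on, $\Omega\subset\mathbb R^n$ is a bounded connected open set with $C^\infty$ boundary, and $m\ge1$. The space $H$ is one of the following:

- $H^m(\Omega)$, the *free* case;
- $H_0^m(\Omega)$, the *clamped* case;
- $H^2(\Omega)\cap H^1_0(\Omega)$ with $m=2$ and $n\ge2$, the *simply supported* case.

The inner product is $\sum_{|\alpha|\le m}\int_\Omega D^\alpha u\,D^\alpha v$, and $\|\cdot\|_2$ is the norm of $L^2(\Omega)$. We let $K=\{u\in H\mid u\ge0\text{ a.e.}\}$, and $X$ stands for either $K$ or $H$. Supports, open sets, and neighborhoods are taken relative to $\overline\Omega$. A *cutoff* is a function $\chi\in C^\infty(\overline\Omega)$ with $0\le\chi\le1$. Multiplication by a cutoff preserves $X$.

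A mapping $T:X\to H$ is called *local* if, for $u,v\in X$ and $\varphi\in H$,

$$\operatorname{supp}(u-v)\cap\operatorname{supp}\varphi=\varnothing\quad\text{implies}\quad\langle T(u),\varphi\rangle=\langle T(v),\varphi\rangle .$$

Every well-defined operator of the form

$$\langle T(u),\varphi\rangle=\sum_{|\alpha|\le m}\int_\Omega A_\alpha(x,u,\dots,D^mu)\,D^\alpha\varphi\,dx$$

is local, and it remains so when similar boundary integrals are added.

Let $\delta\in C^\infty(\overline\Omega)$ be positive in $\Omega$ and equal to the distance to $\partial\Omega$ near $\partial\Omega$. Put $\omega=1$, $\delta^m$, and $\delta$ in the three cases, respectively. Then $\omega C^\infty(\overline\Omega)\subset H$, and

$$X\cap\omega C^\infty(\overline\Omega)\ \text{ is dense in }X. \tag{2}$$

In the first two cases, this follows from the usual approximation by partition of unity, translation, and mollification, which preserves nonnegativity. In the third case, one uses the Dirichlet heat semigroup. It preserves nonnegativity, converges strongly to the identity in $H$, and produces smooth functions vanishing on $\partial\Omega$.

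**Lemma 2.2.** Let $x_0\in\overline\Omega$.

(i) If $w\in H\cap C^\infty(\overline\Omega)$ and $D^\alpha w(x_0)=0$ for all $|\alpha|<m-n/2$, then there are cutoffs $\chi_j$, each vanishing near $x_0$, such that $\chi_jw\to w$ in $H$.

(ii) Suppose that $2m\le n$, or that $x_0\in\partial\Omega$ and the boundary is clamped or simply supported. Then the members of $X$ which vanish near $x_0$ are dense in $X$.

**Proof.** (i) Let $k$ be the least nonnegative integer with $k\ge m-n/2$. Take a smooth $\eta:\mathbb R^n\to[0,1]$, supported in the unit ball and equal to $1$ near the origin. Put $\eta_\rho(x)=\eta((x-x_0)/\rho)$ for $0<\rho\le1$. The formulas of Taylor and Leibniz give

$$\|\eta_\rho w\|\le c\rho^{\,k-m+n/2}\le c .$$

Since $\eta_\rho w\to0$ in $L^2$ as $\rho\to0$, it tends to $0$ weakly in $H$. By Mazur's theorem, there are finite convex combinations $\zeta_j$ of the $\eta_\rho$ with $\|\zeta_jw\|\to0$. Take $\chi_j=1-\zeta_j$.

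(ii) Under either assumption, (i) applies to every $w\in\omega C^\infty(\overline\Omega)$. Now use (2). $\square$

The next lemma describes $T$ on the region where the members of a violating pair agree.

**Lemma 2.3.** Let $T:X\to H$ be local, demicontinuous, and quasi-monotone. Let $(u,v)$ be a violating pair, and put $U=\overline\Omega\setminus\operatorname{supp}(v-u)$. Then:

(i) $\langle T(w),\varphi\rangle\le0$ for all $w,\varphi\in X$ with $\operatorname{supp}\varphi\subset U$;

(ii) no violating pair $(w,z)$ satisfies $\operatorname{supp}(z-w)\subset U$;

(iii) if $T$ satisfies (1), then $U=\varnothing$.

**Proof.** Let $h=v-u$. Given $w\in X$ and $\varphi\in H$ with $\operatorname{supp}\varphi\subset U$, choose a cutoff $\chi$ equal to $1$ near $\operatorname{supp}\varphi$ and to $0$ near $\operatorname{supp}h$. For $s\in[0,1]$ and $w+t\varphi\in X$, put

$$y(s,t)=(1-\chi)(u+sh)+\chi(w+t\varphi)=y(0,0)+sh+t\varphi .$$

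This function belongs to $X$, and locality gives

$$\begin{aligned}\langle T(y(s,t)),h\rangle&=\langle T(u+sh),h\rangle,\\ \langle T(y(s,t)),\varphi\rangle&=\langle T(w+t\varphi),\varphi\rangle.\end{aligned} \tag{3}$$

(i) By (3), the pair $(y(0,0),y(1,0))$ is violating. If $\varphi\in X$ and $\langle T(w),\varphi\rangle>0$, this pair satisfies (a), (b), and (c′) of Lemma 2.1 with $\varphi_j=\varphi$ and $r=0$. This is impossible.

(ii) Suppose that such a pair exists, and take $\varphi=z-w$. Let $F(s)$ and $G(t)$ be primitives on $[0,1]$ of the right sides of (3). Neither is convex, because $F'(1)<F'(0)$ and $G'(1)<G'(0)$.

On some subinterval, $F$ rises above its chord $\ell$. For small $\varepsilon>0$, the maximum of $F(s)-\ell(s)+\varepsilon s^2$ on that subinterval is attained at an interior point $s_0$. Hence, near $s_0$,

$$F(s)\le F(s_0)+F'(s_0)(s-s_0)-\varepsilon(s-s_0)^2 .$$

The same argument gives such a point $t_0$ for $G$. Let $(\xi,\zeta)\ne(0,0)$ be orthogonal to $(F'(s_0),G'(t_0))$. Then

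$$\psi(\rho)=F(s_0+\rho\xi)+G(t_0+\rho\zeta)$$

has a strict local maximum at $0$. So there are small $\rho_1<0<\rho_2$ with $\psi'(\rho_1)>0>\psi'(\rho_2)$. By (3),

$$\psi'(\rho)=\langle T(y(s_0,t_0)+\rho g),g\rangle,\qquad g=\xi h+\zeta\varphi .$$

This contradicts quasi-monotonicity.

(iii) If $U\ne\varnothing$, apply (i) with $w=\varphi$ a large multiple of a nonzero nonnegative function in $C_c^\infty(U\cap\Omega)$. This contradicts (1). $\square$

**Remark 2.1.** Once (3) is available, part (ii) is the two-variable case of the theorem of Debreu and Koopmans (Ref. 5). The exactly separable situation in part (i) likewise belongs to the theory of products in Refs. 5–8. Lemma 2.1 also covers situations which are separable only in the limit.

## 3. Monotonicity Results for Local Mappings

Our first theorem requires no ellipticity, coercivity, or growth condition.

**Theorem 3.1.** For each of the three boundary conditions, and for $X=K$ or $X=H$, the following statements are equivalent:

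(i) $2m\le n$.

(ii) Every demicontinuous local quasi-monotone mapping $T:X\to H$ is monotone.

(iii) Every continuous local pseudo-monotone mapping $T:X\to H$ is monotone.

**Proof.**

(i) implies (ii). Suppose that a violating pair exists. By Lemma 2.2(ii), for every $x_0\in\overline\Omega$ there is a violating pair vanishing near $x_0$. Thus $\overline\Omega$ is covered by finitely many open sets $U_i$ with properties (i) and (ii) of Lemma 2.3. A partition of unity gives

$$\langle T(w),\varphi\rangle\le0,\qquad\text{for all }w,\varphi\in X. \tag{4}$$

If $X=H$, then $T=0$, a contradiction.

Let $X=K$. By (4), for each $w\in K$ the functional $\psi\mapsto-\langle T(w),\omega\psi\rangle$ is positive on $C^\infty(\overline\Omega)$. Hence there is a finite nonnegative Borel measure $\mu_w$ on $\overline\Omega$ such that

$$\langle T(w),\omega\psi\rangle=-\int\psi\,d\mu_w,\qquad\text{for all }\psi\in C^\infty(\overline\Omega).$$

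By locality, $\mu_w$ and $\mu_z$ agree on every open set on which $w=z$.

By (2), there is a violating pair $(u,v)$ with $v-u=\omega g$ and $g\in C^\infty(\overline\Omega)$. Let $S$ be a compact subset of $U_i\cap\{g>0\}$. Let $\chi$ be a cutoff supported in $U_i\cap\{g>0\}$ and equal to $1$ near $S$. The function $w=(1-\chi)u+\chi v$ belongs to $K$, and $(u,w)$ is not violating, by Lemma 2.3(ii). This means that

$$\int\chi g\,d\mu_w\le\int\chi g\,d\mu_u .$$

Since $\chi g\ge0$, $\mu_w\ge0$, and $\mu_w=\mu_v$ near $S$, the left side is at least $\int_Sg\,d\mu_v$. Letting the support of $\chi$ shrink to $S$, we obtain

$$\int_Sg\,d\mu_v\le\int_Sg\,d\mu_u. \tag{5}$$

By inner regularity, (5) holds for every Borel subset of $U_i\cap\{g>0\}$. Since the $U_i$ cover $\overline\Omega$, it holds for $S=\{g>0\}$. Interchanging $u$ and $v$ changes the sign of $g$ and gives (5) for $S=\{g<0\}$. Adding the two inequalities, we get

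$$\langle T(v)-T(u),v-u\rangle=\int g\,d\mu_u-\int g\,d\mu_v\ge0,$$

a contradiction.

(ii) implies (iii). This is immediate.

(iii) implies (i). If $2m>n$, evaluation at a point $x_0\in\Omega$ is continuous on $H$. The point force

$$\langle T(u),\varphi\rangle=e^{-u(x_0)}\varphi(x_0)$$

is then continuous, local, and pseudo-monotone, but not monotone. $\square$

The point force does not satisfy (1). We next ask whether examples survive under this condition. By a *bump sequence* in a nonempty open set $U\subset\Omega$, we mean a sequence of nonnegative functions $\varphi_j\in C_c^\infty(U)$ of norm one with pairwise disjoint supports. Such a sequence is orthonormal, and so it tends to $0$ weakly.

When the boundary is supported, nonlocal terms can also be allowed.

**Theorem 3.2.** Suppose that the boundary is clamped or simply supported, or that $2m\le n$. Let $T=T_0+N:X\to H$, where $T_0$ is local and demicontinuous and $N$ is completely continuous. Suppose that $T$ or $T_0$ satisfies (1). If $T$ is quasi-monotone, then it is monotone.

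**Proof.** Otherwise, Lemma 2.2(ii) provides a violating pair $(u,v)$ vanishing on a nonempty open set $U\subset\Omega$. Let $h=v-u$, and let $\varphi_j$ be a bump sequence in $U$. For $y\in\{0,u,v\}$ and bounded $s_j\ge0$, we have $N(y+s_j\varphi_j)\to N(y)$. Together with the locality of $T_0$, this gives

$$\begin{aligned}\langle T(y+s_j\varphi_j),h\rangle&=\langle T(y),h\rangle+o(1),\\ \langle T(y+s_j\varphi_j),\varphi_j\rangle&=\langle T_0(s_j\varphi_j),\varphi_j\rangle+o(1).\end{aligned}$$

Thus (b) and (c′) of Lemma 2.1 hold. The second relation and (1), for either mapping, give (a) when $r$ is large. This contradicts Lemma 2.1. $\square$

When the boundary is free and $2m>n$, the functions vanishing near a point are no longer dense. If there is no obstacle, the conclusion can still be reached by inserting many bumps at once.

**Theorem 3.3.** Let $T:H\to H$ be local, demicontinuous, and bounded, and let it satisfy (1). If $T$ is quasi-monotone on $H$, then it is monotone.

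**Proof.** Fix a cutoff $\chi\in C_c^\infty(\Omega)$ equal to $1$ on an open ball, and a bump sequence $\varphi_j$ in that ball. By Lemma 2.3(iii),

$$\langle T(z)-T(y),z-y\rangle\ge0,\qquad\text{if }\operatorname{supp}(z-y)\subset\operatorname{supp}\chi. \tag{6}$$

Locality also gives

$$T\Big(y+\sum_{j\le k}s_j\varphi_j\Big)-T(y)=\sum_{j\le k}\big[T(y+s_j\varphi_j)-T(y)\big]. \tag{7}$$

To check (7), choose cutoffs $\chi_1,\dots,\chi_k$ with disjoint supports and with $\chi_j=1$ near $\operatorname{supp}\varphi_j$. For every $g\in H$, the two sides agree when tested against each $\chi_jg$ and against $(1-\sum_j\chi_j)g$.

First, we claim that, for all $y,g\in H$ and all bounded sequences $s_j$,

$$\langle T(y+s_j\varphi_j)-T(y),g\rangle\to0. \tag{8}$$

By locality, we may replace $g$ by $\chi g$. If (8) fails, then after passing to a subsequence and possibly changing the sign of $g$, all its terms are at least some $\varepsilon>0$. Since $T$ is bounded, there is $M>0$ with

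$$\langle T(y+s_j\varphi_j),s_j\varphi_j\rangle\le M,\qquad\text{for all }j.$$

Put $\sigma=(M+1)/\varepsilon$ and $\Psi_k=\sum_{j\le k}s_j\varphi_j$. Then $\|\Psi_k\|=O(\sqrt k)$. By (6), (7), and locality,

$$\begin{aligned}0&\le\langle T(y+\Psi_k)-T(y+\sigma g),\Psi_k-\sigma g\rangle\\&\le kM-k\sigma\varepsilon+O(\sqrt k)=-k+O(\sqrt k).\end{aligned}$$

This is false for large $k$, and (8) follows.

Next, let $y,z\in H$, let $s_j,t_j$ be bounded, and put

$$e_j=(t_j-s_j)\langle T(z+t_j\varphi_j)-T(y+s_j\varphi_j),\varphi_j\rangle .$$

We claim that

$$\liminf_j e_j\ge0. \tag{9}$$

By locality, we may replace $y,z$ by $\chi y,\chi z$. If (9) fails, we may pass to a subsequence with $e_j\le-\varepsilon<0$. Let

$$Y_k=y+\sum_{j\le k}s_j\varphi_j,\qquad Z_k=z+\sum_{j\le k}t_j\varphi_j .$$

By (7) and (8), $\langle T(Z_k)-T(Y_k),z-y\rangle=o(k)$. Hence (6) gives

$$0\le\langle T(Z_k)-T(Y_k),Z_k-Y_k\rangle=\sum_{j\le k}e_j+o(k)\le-k\varepsilon+o(k),$$

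which is again false for large $k$.

Now let $u,v\in H$ be arbitrary. Relations (8) and (9) give (b) and (c) of Lemma 2.1. By (1), there is $\rho>0$ with $\inf_j\langle T(\rho\varphi_j),\varphi_j\rangle>0$. Using (9) with $y=0$, $z=v$, $s_j=\rho$, and $t_j=\rho+1$, we obtain (a) with $r=\rho+1$. Therefore $(u,v)$ is not violating. $\square$

The proof of (8) uses the function $y+\sigma g$, which need not lie in $K$. The next result shows that this difficulty cannot be avoided. Let $\mathbf Du$ denote the vector of all derivatives $D^\alpha u$ with $1\le|\alpha|\le m$.

**Theorem 3.4.** Let $H=H^m(\Omega)$ with $2m>n$, and put $\gamma=n/(2m)$. Choose $0<\beta<1$ with $\gamma(1+\beta/2)<1$, and let $\kappa(t)=(1+t)^{-\beta}$. Define $T_\lambda:K\to H$ by

$$\langle T_\lambda(u),h\rangle=\int_\Omega\Big\{(1+\kappa(u))\,\mathbf Du\cdot\mathbf Dh+\Big[\tfrac12\kappa'(u)|\mathbf Du|^2+u^3-\lambda u-1\Big]h\Big\}dx .$$

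Then $T_\lambda$ is local, smooth, and bounded, and $\langle T_\lambda(u),u\rangle\ge\|u\|^2-c_\lambda$ on $K$ for some constant $c_\lambda$. For all sufficiently small $\lambda>0$, it is pseudo-monotone but not monotone.

**Proof.** Since $H$ is embedded in $C(\overline\Omega)$, the formula defines a $C^\infty$ mapping on the open set $\{u\in H\mid\min u>-1\}$. Its restriction to $K$ is local and bounded. The lower bound follows from $\kappa(t)+\frac12t\kappa'(t)\ge0$ and $t^4-\lambda t^2-t\ge t^2-\text{const}$ for $t\ge0$. For a constant function $t$ with $0<t<\sqrt\lambda$,

$$\langle T_\lambda(t)-T_\lambda(0),t\rangle=|\Omega|\,t^2(t^2-\lambda)<0 .$$

So $T_\lambda$ is not monotone.

For $u\in K$ and $h\in H$, differentiation gives

$$\begin{aligned}\langle T_\lambda'(u)h,h\rangle=\int_\Omega\Big\{&(1+\kappa(u))|\mathbf Dh|^2+2\kappa'(u)h\,\mathbf Du\cdot\mathbf Dh\\&+\tfrac12\kappa''(u)|\mathbf Du|^2h^2+(3u^2-\lambda)h^2\Big\}dx .\end{aligned}$$

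We have

$$\tfrac12\kappa''(t)-\kappa'(t)^2/\kappa(t)=b(1+t)^{-\beta-2},\qquad b=\tfrac12\beta(1-\beta)>0 .$$

Completing the square therefore yields

$$\langle T_\lambda'(u)h,h\rangle\ge\int_\Omega\Big\{|\mathbf Dh|^2+\frac{b\,|\mathbf Du|^2h^2}{(1+u)^{\beta+2}}+3u^2h^2\Big\}dx-\lambda\|h\|_2^2. \tag{10}$$

We claim that, for all small $\lambda>0$, all $u\in K$, and all $h\ne0$,

$$\langle T_\lambda(u),h\rangle=0\quad\text{implies}\quad\langle T'_\lambda(u)h,h\rangle>0. \tag{11}$$

Otherwise there are $\lambda_j\downarrow0$, $u_j\in K$, and $h_j$ with $\|h_j\|_2=1$ for which (11) fails. The integral in (10) is then at most $\lambda_j$. In particular, $\|\mathbf Dh_j\|_2\to0$. By the Poincaré inequality, after changing signs if necessary, $h_j$ converges in $H$, and hence uniformly, to the constant $h_0=|\Omega|^{-1/2}$.

Put $M_j=1+\max u_j$. Since $h_j\ge h_0/2$ for large $j$, the other two terms of the integral give

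$$\|u_j\|_2\le c\lambda_j^{1/2},\qquad\|\mathbf Du_j\|_2\le c\lambda_j^{1/2}M_j^{1+\beta/2}, \tag{12}$$

with $c$ independent of $j$. We now use the interpolation inequality

$$\max|u|\le c\|u\|^\gamma\|u\|_2^{1-\gamma},$$

which holds on $H^m(\Omega)$ for $2m>n$ (Ref. 12, Chapter 5). It gives $M_j\le1+cM_j^{\gamma(1+\beta/2)}$. The exponent is less than one, so $M_j$ is bounded. By (12), $u_j\to0$ in $H$. Consequently,

$$0=\langle T_{\lambda_j}(u_j),h_j\rangle\to-\int_\Omega h_0\,dx\ne0 .$$

This contradiction proves (11).

Finally, let $u\ne v$ belong to $K$, and put $g(t)=\langle T_\lambda(u+t(v-u)),v-u\rangle$ for $0\le t\le1$. By (11), $g'>0$ at every zero of $g$. If $g(0)\ge0$, then $g$ is positive immediately to the right of $0$. It has no first zero in $(0,1]$, since $g'\le0$ at such a point. Thus $g(1)>0$, and $T_\lambda$ is pseudo-monotone. $\square$

**Remark 3.1.** The principal coefficient $1+\kappa(u)$ lies between $1$ and $2$ on $K$, so the operator is uniformly elliptic. By Theorem 3.3, it has no bounded, demicontinuous, local, quasi-monotone extension to $H$. Its pseudo-monotonicity thus depends on the unilateral constraint.

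Theorems 3.2–3.4 combine into the following classification.

**Corollary 3.1.** For $H$ and $X$ as in Section 2, the following statements are equivalent:

(i) Some bounded, demicontinuous, local mapping $T:X\to H$ satisfying (1) is quasi-monotone but not monotone.

(ii) Some such mapping is pseudo-monotone but not monotone.

(iii) $X=K$, the boundary is free, and $2m>n$.

For strings ($m=n=1$) and plates ($m=n=2$), even the exceptional mappings can violate monotonicity only on ordered pairs.

**Corollary 3.2.** Let the boundary be free and $0<2m-n\le2$. Let $T:K\to H$ be local, demicontinuous, and quasi-monotone, and let it satisfy (1). If $(u,v)$ is a violating pair, then $u<v$ throughout $\overline\Omega$ or $v<u$ throughout $\overline\Omega$.

**Proof.** Otherwise, $u(x_0)=v(x_0)$ at some $x_0\in\overline\Omega$, by connectedness. Approximate $u$ and $v$ by smooth members of $K$, and add a small nonnegative constant to one of them. This gives a smooth violating pair, again denoted by $(u,v)$, with $u(x_0)=v(x_0)$. Lemma 2.2(i) applies to $v-u$. For large $j$, the pair $(u,u+\chi_j(v-u))$ lies in $K\times K$, is violating, and agrees near $x_0$. This contradicts Lemma 2.3(iii). $\square$

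**Remark 3.2.** Locality cannot be dropped from Theorems 3.1–3.3. The mapping $T(u)=(1+\|u\|^2)^{-3/4}u$ is smooth, bounded, and pseudo-monotone, and it satisfies (1). It is not monotone on any ray from the origin.

## 4. Some Applications

In Ref. 1, Corollary 3.2, solvability under every load is stated for monotone mappings rather than pseudo-monotone ones. That result says that, if $T:K\to H$ is monotone, continuous on finite-dimensional subspaces, and coercive, then the NCP for $T-f$ is solvable for every $f\in H$. Here coercive means that $\langle T(u),u\rangle/\|u\|\to\infty$ as $\|u\|\to\infty$ in $K$. Combining it with Theorem 3.2, we obtain the following result.

**Theorem 4.1.** Suppose that the boundary is clamped or simply supported, or that $2m\le n$. Let $T:K\to H$ be the sum of a continuous local mapping and a completely continuous mapping. If $T$ is coercive and quasi-monotone, then the NCP for $T-f$ has a solution for every $f\in H$.

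Next, we consider the plate problem of Ref. 1, Section 4. Let $n=2$, and let $E$ be any closed subspace of $H^2(\Omega)$ containing $H^2_0(\Omega)$. This includes plates which are clamped on part of the edge and simply supported on the rest. From now on, $\langle\cdot,\cdot\rangle$ is any inner product on $E$ giving an equivalent norm, and $K$ is the nonnegative cone of $E$. The equilibrium states are the solutions of the NCP for

$$T(w)=w-\lambda L(w)+C(w)-f. \tag{13}$$

Here $L$ is a compact linear operator, $\lambda$ is the intensity of the edge load, and $C$ accounts for stretching. We have included a transverse load $f\in E$, which is zero in Ref. 1.

**Lemma 4.1.** If $C:K\to E$ is completely continuous and the mapping (13) is quasi-monotone on $K$, then it is monotone on $K$.

**Proof.** A bump sequence $\varphi_j$ in $\Omega$ tends to $0$ weakly in $E$, and its norms stay away from zero. For $y\in K$ and bounded $s_j\ge0$,

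$$T(y+s_j\varphi_j)-T(y)-s_j\varphi_j\to0\quad\text{in norm}.$$

Hence every pair satisfies (a), (b), and (c′) of Lemma 2.1, with $r=1$. $\square$

The standard choice of $C$ is that of von Kármán. With subscripts denoting partial derivatives, put

$$[u,v]=u_{11}v_{22}+u_{22}v_{11}-2u_{12}v_{12}.$$

Let $B(u,v)\in H_0^2(\Omega)$ be the solution of $\Delta^2B(u,v)=[u,v]$. Then, for a constant $c_0>0$,

$$\langle C(w),h\rangle=c_0\int_\Omega B(w,w)\,[w,h]\,dx. \tag{14}$$

We use two known facts (Ref. 13, Section 5.8). The form $\int_\Omega[u,v]w\,dx$ is symmetric in $u,v,w\in H_0^2(\Omega)$. Also, $B(u_j,v_j)\to B(u,v)$ in norm whenever $u_j\to u$ and $v_j\to v$ weakly in $H^2_0(\Omega)$.

**Theorem 4.2.** Let $C$ be given by (14). For every $\lambda\in\mathbb R$, every compact linear $L$, and every $f\in E$, the mapping (13) fails to be quasi-monotone on $K$. In particular, it is not pseudo-monotone.

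**Proof.** Suppose that $T$ is quasi-monotone. Restricting it to $K\cap H_0^2(\Omega)$ and composing with the orthogonal projection onto $H^2_0(\Omega)$, we may assume that $E=H_0^2(\Omega)$. Then

$$\langle C(w),h\rangle=c_0\int_\Omega\Delta B(B(w,w),w)\,\Delta h\,dx,$$

so $C$ is completely continuous. By Lemma 4.1, $T$ is monotone. Since $t^{-3}T(tw)\to C(w)$ as $t\to\infty$, the mapping $C$ is monotone on $K$.

Take $w=\delta^2$ and $F=B(w,w)$. If $h\in C_c^\infty(\Omega)$, then $w+th\in K$ for small $|t|$. Differentiating $\langle C(w+th),h\rangle$ at $t=0$ and integrating by parts, we obtain

$$\int_\Omega\big(F_{22}h_1^2-2F_{12}h_1h_2+F_{11}h_2^2\big)dx\le2\|\Delta B(w,h)\|_2^2\le c\|h\|_2^2. \tag{15}$$

The last inequality holds because the second derivatives of $w$ are bounded, so that

$$\|\Delta B(w,h)\|_2^2=\int_\Omega[w,B(w,h)]\,h\,dx\le c\|\Delta B(w,h)\|_2\|h\|_2 .$$

For small $\varepsilon>0$, the function $w+\varepsilon|x|^2$ has an interior maximum. At that point $[w,w]=2\det D^2w>0$. Thus $\Delta^2F$, and with it $\Delta F$, is not identically zero. The function $F$ is smooth in $\Omega$, and $\int_\Omega\Delta F\,dx=0$ since $F\in H_0^2(\Omega)$. Hence $\Delta F>0$ somewhere. After interchanging the coordinates if necessary, $F_{22}>0$ on a ball.

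Let $\eta\ne0$ be a smooth function with compact support in this ball, and take $h=j^{-1}\eta\sin(jx_1)$. As $j\to\infty$, the left side of (15) tends to $\frac12\int_\Omega F_{22}\eta^2dx>0$, while the right side tends to $0$. This is a contradiction. $\square$

**Remark 4.1.** The last step is the classical device of wrinkling a plate in a direction of compression. For related oscillating constructions, see Ref. 14. Lemma 4.1 shows that no transverse load can restore quasi-monotonicity.

**Remark 4.2.** Theorem 4.2 of Ref. 1 is stated for an abstract mapping $C$, and our results do not contradict it. They determine its scope. For completely continuous $C$, it applies only to monotone problems, and its pseudo-monotonicity hypothesis is never satisfied by the von Kármán model (14).
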